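# The Component Complexity of Universal Boosting Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal boosting variational inference (UBVI) approximates a density by squaring a nonnegative combination of square-root densities. We ask how the square root changes the number of mean-field components needed in high dimensions. For ordinary mixtures, the exponential growth rate of this number is Wyner's common information. For UBVI it is a different quantity, which we call the *Hellinger common information* and express by a single-letter formula. The greedy algorithm attains this rate, and below it every squared combination becomes asymptotically singular to the target. For a Gaussian target split into two blocks with canonical correlations $\rho_1,\dots,\rho_d$, the logarithm of the number of components is $I(X;Y)+\sum_i\log(1+\rho_i/2)+O(\sqrt d)$; Wyner's formula has $\rho_i$ in place of $\rho_i/2$. The proof uses a sharp entropy inequality for Schrödinger bridges. In general, the square root can at most halve the exponent, but it can raise the exponent from $\log K$ to $\Omega(\sqrt K)$. The formula also determines the approximate nonnegative rank of tensor powers in Frobenius norm to first order in the exponent.

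## 1 Introduction

Mean-field variational inference approximates a posterior by a distribution under which prescribed blocks of variables are independent. Mixtures of such distributions can restore the lost dependence, but $N$ components improve the Kullback–Leibler (KL) objective by at most $\log N$ [1]. When dependence accumulates over many coordinates, exponentially many components are needed. The exponent is then the basic measure of a mixture method's efficiency.

Campbell and Li [2] introduced UBVI, which adds components greedily under the Hellinger distance. Its output has the form $(\sum_{i\le N}\lambda_i\sqrt{q_i})^2$. Expanding the square gives about $N^2/2$ mixture terms for the cost of $N$ iterations, which suggests a saving. However, the cross terms cannot be reweighted or removed, which suggests a loss. To our knowledge, the net effect has not been studied.

We determine the exponent for independent copies of any finite target, with either two-block or fully factorized components. For two-block components we also give a nonasymptotic answer for every nondegenerate Gaussian target. The upper bounds hold for UBVI itself, and the lower bounds hold for every choice of components and nonnegative weights. Both the saving and the loss turn out to occur.

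## 2 Background: UBVI and common information

Let $p=f^2$ be the target density, with $f\ge0$. Let $\mathcal H$ be a family of nonnegative unit vectors in $L^2$, not all orthogonal to $f$. An *$N$-term combination* is a unit vector $g=\sum_{i=1}^N\lambda_ih_i$ with $\lambda_i\ge0$ and $h_i\in\mathcal H$. Its Hellinger error is $D_H^2(p,g^2)=1-\langle f,g\rangle$. Starting from $\bar g_0=0$, UBVI selects

$$
g_{j+1}=\arg\max_{h\in\mathcal H}\frac{\langle f-\langle f,\bar g_j\rangle\bar g_j,\,h\rangle}{\sqrt{1-\langle h,\bar g_j\rangle^2}},\tag{1}
$$

with $0/0=0$. It then takes $\bar g_{j+1}$ to be the combination of $g_1,\dots,g_{j+1}$ closest to $f$.

We assume that the first selection and the weight updates are exact, and that later selections attain at least $1-\delta$ times the supremum in (1) whenever it is positive. Set $\kappa=4/(1-\delta)^2$. Logarithms are natural, and $H$ denotes discrete or differential entropy.

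Write $A_N=\langle f,\bar g_N\rangle$, and let $A_N^\star$ be the supremum of $\langle f,g\rangle$ over all $N$-term combinations. For $\epsilon\in(0,1)$, let $N_\epsilon(p)$ be the first iteration at which UBVI has $D_H\le\epsilon$. Let $N^\star_\epsilon(p)\le N_\epsilon(p)$ be the fewest terms with which any combination does so.

Our main component family is the *two-block mean-field family*

$$
\mathcal H=\{a(x)b(y):a,b\ge0,\ \|a\|=\|b\|=1\}.
$$

For a product target $p^{\otimes n}$, the blocks are $(x_1,\dots,x_n)$ and $(y_1,\dots,y_n)$.

For ordinary mixtures of product distributions, the least exponent at which $p^{\otimes n}$ can be approximated with vanishing total variation (equivalently, Hellinger) error is Wyner's common information [3, 4],

$$
C_W(p)=\inf\{I(W;X,Y):X\text{ and }Y\text{ are independent given }W\}.
$$

Braun et al. [5] identified it with the amortized nonnegative rank under $\ell_1$ error. Yu [6, 7] recently found the rate of common randomness needed for exact synthesis of finite and Gaussian sources. These results concern decompositions of $p$, whereas UBVI approximates $\sqrt p$ in $L^2$. In that norm, Fawzi and Parrilo [8] gave lower bounds on approximate nonnegative rank, without a matching asymptotic formula. Separations between squared and unsquared probabilistic circuits are also known for exact representation [9].

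The convergence theorem of [2] appears to give an upper bound. With the accompanying estimate of its constant $\tau$, it asserts that $D_H^2=O(1/(A_1^2N))$ for the two-block family. Jensen's inequality gives $A_1^2\ge e^{-I(X;Y)}$, so the exponent would be at most $I(X;Y)$. Theorem 4 below shows that this is false. The descent lemma in [2] treats an approximation error as most harmful when it points against the target, whereas the worst direction is against the current residual. We do not use that theorem. The following guarantee holds in its place.

**Proposition 1.** *For every target, every family $\mathcal H$, and all $N,k\ge1$,*

$$
A_N^2\ge(1-\kappa k/N)\,(A_k^\star)^2 .
$$

This combines the greedy analysis of Barron et al. [10] with the observation, used in [8], that nonnegative components cannot cancel. It shows that greedy selection is nearly optimal, but does not tell us how large $k$ must be.

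## 3 Hellinger common information

### 3.1 Definition and exact exponent

Each component $h$ with $\langle f,h\rangle>0$ defines a probability density

$$
\mu_h=\frac{fh}{\langle f,h\rangle}.
$$

A *factorization* of $f$ is a representation $f=\int h_w\,\lambda(dw)$ with $h_w\in\mathcal H$ and $\lambda\ge0$. Write $F_w=\langle f,h_w\rangle$ and $\mu_w=\mu_{h_w}$. A factorization gives a latent variable model for the target: if $W\sim F_w\lambda(dw)$ and $(X,Y)\mid W\sim\mu_W$, then $(X,Y)\sim p$.

For $p$ on a finite set $\mathcal X\times\mathcal Y$, define

$$
C_H(p)=\min\ \big\{I(W;X,Y)+I(X;Y\mid W)\big\},\tag{2}
$$

where the minimum is over two-block factorizations of $\sqrt p$. It is attained with at most $|\mathcal X||\mathcal Y|+1$ terms (Appendix A.2). For any joint law, the objective can also be written as

$$
I(W;X,Y)+I(X;Y\mid W)=I(X;Y)+I(W;X\mid Y)+I(W;Y\mid X).\tag{3}
$$

Thus $C_W$ and $C_H$ minimize the same expression under different constraints. Wyner's conditional laws have the form $a(x)b(y)$, with no interaction between the blocks. Ours have the form $\sqrt{p(x,y)}\,a(x)b(y)$, and keep exactly half of the interaction in $\log p$.

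**Theorem 2.** *Let $p$ be a distribution on a finite set $\mathcal X\times\mathcal Y$. Consider the target $p^{\otimes n}$, the two-block family, and $N=\lceil e^{nR}\rceil$ with $R\geq0$.*

- *If $R>C_H(p)$, then $A_N\to1$ exponentially fast in $n$.*
- *If $R<C_H(p)$, then $A_N^\star\to0$ exponentially fast in $n$.*

*In particular, for every $\epsilon\in(0,1)$,*

$$
\lim_{n\to\infty}\frac1n\log N_\epsilon(p^{\otimes n})=\lim_{n\to\infty}\frac1n\log N^\star_\epsilon(p^{\otimes n})=C_H(p).
$$

The proof, in Appendices A.1 and A.2, has three steps. Lemma 10 cuts the components of a factorization into rectangles of small total weight, which bounds the number of greedy iterations. Lemma 11 converts any combination with appreciable overlap with the target into a latent variable model. Lemma 12 reduces that model to one coordinate pair. The last step works because conditioning on earlier $X$'s and later $Y$'s preserves the form $\sqrt p\,ab$.

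The Frobenius distance from $f$ to the matrices of nonnegative rank at most $N$ is $\sqrt{1-(A_N^\star)^2}$. Theorem 2 therefore gives the Frobenius counterpart of [5]. If $G$ is a nonnegative matrix of unit Frobenius norm, the least nonnegative rank within distance $\epsilon\in(0,1)$ of $G^{\otimes n}$ is $\exp(nC_H(G\circ G)+o(n))$, where $G\circ G$ is the entrywise square.

The same argument handles components that also factorize across the $n$ copies. Taking $\mathcal H_1$ below to consist of all product functions covers full mean-field approximation with any number of variables.

**Theorem 3.** *Let $\mathcal H_1$ be a closed component family on a finite set, and suppose $f$ lies in its conic hull. For the family $\{h_1\otimes\dots\otimes h_n:h_i\in\mathcal H_1\}$, the conclusions of Theorem 2 hold with $C_H(p)$ replaced by the minimum of $\mathbb E[-2\log F_W]$ over factorizations of $f$ in $\mathcal H_1$.*

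### 3.2 Gaussian targets

For Gaussian targets the answer is explicit, and no identical copies are needed.

**Theorem 4.** *Let $p$ be a nondegenerate Gaussian density for vectors $(X,Y)$, with nonzero canonical correlations $\rho_1,\dots,\rho_d$. Set*

$$
C=\sum_{i=1}^d\Big[\log\Big(1+\frac{\rho_i}2\Big)-\frac12\log(1-\rho_i^2)\Big],\qquad \Delta=2\log\frac1{1-\epsilon^2}.
$$

*For the two-block family and every $\epsilon\in(0,1)$,*

$$
C-\sqrt{8d\Delta}-5\Delta\ \le\ \log N_\epsilon^\star(p)\ \le\ \log N_\epsilon(p)\ \le\ C+\frac{\sqrt{8d}}\epsilon+\log\frac{9\kappa}{\epsilon^2}.
$$

The error terms do not depend on the conditioning of $p$. Their order $\sqrt d$ cannot be reduced uniformly: if $\rho_i=c/\sqrt d$ with $c$ small, one component suffices, while $C\sim c\sqrt d/2$.

The lower bound must exclude all non-Gaussian factors $a,b$. For one canonical pair, $\mu_h$ is the endpoint law of a Schrödinger bridge, and the following inequality does this.

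**Proposition 5.** *Let $\mu(x,y)=a(x)b(y)e^{-\beta(x-y)^2/2}$ be a probability density on $\mathbb R^2$, where $\beta>0$ and $a,b$ are finite positive combinations of Gaussian densities. Put $M=\beta\,\mathbb E_\mu(X-Y)^2$. Then*

$$
H(X\mid Y)+H(Y\mid X)\le\log\frac{2\pi e}\beta+\ell(M),\qquad
\ell(M)=\begin{cases}\log\frac M{2-M},&M\le1,\\0,&M\ge1.\end{cases}
$$

*Every $M\in(0,1)$ admits a Gaussian equality case.*

For an arbitrary joint density, the maximum-entropy bound has $\log M$ in place of $\ell(M)$. The improvement produces the terms $\log(1+\rho_i/2)$ in Theorem 4.

## 4 Squared combinations versus ordinary mixtures

For a Gaussian pair, $C_W=I(X;Y)+\log(1+\rho)$ [11, 4]. UBVI therefore needs exponentially fewer components than the best ordinary mixture. Our optimal construction uses truncated Gaussian factors, but part of the saving remains with Gaussian factors.

**Proposition 6.** *Suppose $a^2$ and $b^2$ are restricted to be Gaussian densities. The upper bound in Theorem 4 holds with $C$ replaced by $I(X;Y)+\sum_i\rho_i/(1+\rho_i)$. If $p$ is a product of bivariate Gaussians, diagonal covariances suffice.*

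Diagonal Gaussians are the family implemented in [2]. The table lists the exponents per canonical pair, with $I=-\frac12\log(1-\rho^2)$.

| Approximation | Exponent | $\rho=0.1$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|---|
| UBVI, two-block family | $I+\log(1+\rho/2)$ | 0.054 | 0.367 | 1.202 |
| UBVI, Gaussian factors (upper bound) | $I+\rho/(1+\rho)$ | 0.096 | 0.477 | 1.304 |
| Best ordinary mixture | $I+\log(1+\rho)$ | 0.100 | 0.549 | 1.472 |

As $\rho\to0$, the ratio of the first row to the last tends to $1/2$. This is the most that $N^2$ cross terms could provide. The general limit on the saving is slightly stronger than this count suggests.

**Proposition 7.** *Every finite target satisfies $C_H(p)\ge\frac12\big(C_W(p)+I(X;Y)\big)$.*

There is no comparable bound in the other direction.

**Proposition 8.** *For every $K\ge9$ there is a mixture $p$ of $K$ fully factorized distributions on $\{0,1\}^K\times\{0,1\}^K$ such that*

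$$
C_W(p)\le\log K,\qquad C_H(p)\ge(\sqrt K-1)/35 .
$$

For this target, an ordinary mixture represents $p^{\otimes n}$ exactly with $K^n$ components. A squared combination needs $e^{\Omega(n\sqrt K)}$ components just to keep a nonvanishing overlap with it.

## 5 Conclusion

The number of two-block components that UBVI needs is governed by the Hellinger common information, and greedy selection attains the optimal exponent. The square root helps on Gaussian targets, while on other targets it can make the exponent itself exponentially larger.

These results count iterations and do not address the cost of solving (1). We have not determined the exponent for three or more unrestricted blocks. For Gaussian factors, we have only placed it between the first two rows of the table.

## A Proofs

### A.1 Tools for bounding the number of UBVI iterations

The first lemma adapts the recursion of [10] to nonnegative weights.

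**Lemma 9.** *Let $u=\int h_w\,\lambda(dw)$, where $h_w\in\mathcal H$ and $\lambda\ge0$ has total mass at most $L>0$. Then*

$$
1-A_N^2\le\|f-u\|^2+\kappa L^2/N.
$$

*Proof.* Put $r_j=f-A_j\bar g_j$ and $E_j=1-A_j^2-\|f-u\|^2$. The sequence $E_j$ is nonincreasing, so we may assume $E_0,\dots,E_N>0$. Since $\langle r_j,f\rangle=\|r_j\|^2=1-A_j^2$,

$$
\langle r_j,u\rangle=\|r_j\|^2-\langle r_j,f-u\rangle\ge E_j/2 .
$$

Thus $\sup_h\langle r_j,h\rangle\ge E_j/(2L)$. The selected component $h=g_{j+1}$ therefore has score $s\ge(1-\delta)E_j/(2L)$ in (1).

Let $c=\langle h,\bar g_j\rangle\in[0,1)$. The projection of $f$ onto the span of $\bar g_j$ and $h$ is

$$
\frac{(A_j-c\langle f,h\rangle)\,\bar g_j+\langle r_j,h\rangle\,h}{1-c^2},
$$

and its squared norm is $A_j^2+s^2$. Both coefficients are nonnegative: this is immediate for $j=0$, and for $j\ge1$ it follows from $A_j\ge A_1\ge\langle f,h\rangle$. The normalized projection is thus feasible in the weight update, giving $E_{j+1}\le E_j-E_j^2/(\kappa L^2)$. Hence $1/E_{j+1}\ge1/E_j+1/(\kappa L^2)$, and we sum over $j$. ∎

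For any $k$-term combination, $\langle h_i,h_j\rangle\ge0$ gives $\sum_i\lambda_i^2\le1$. By Cauchy–Schwarz,

$$
\sum_{i=1}^k\lambda_i\le\sqrt k.\tag{4}
$$

**Proof of Proposition 1.** Given a $k$-term combination $g$, put $A=\langle f,g\rangle$. Apply Lemma 9 with $u=Ag$, for which $\|f-u\|^2=1-A^2$ and we may take $L=A\sqrt k$. Then let $A$ approach $A_k^\star$. ∎

For a two-block factorization, write $\mu_w^X,\mu_w^Y$ for the marginals of $\mu_w$, and define

$$
\imath=\log\frac{\mu_W(X,Y)}{p(X,Y)}+\log\frac{\mu_W(X,Y)}{\mu_W^X(X)\,\mu_W^Y(Y)}.\tag{5}
$$

Its mean is the objective in (2).

**Lemma 10.** *Fix a factorization of $f$ and $t\in\mathbb R$.*

*(a) For any family, $1-A_N^2\le\Pr(-2\log F_W>t)+\kappa e^t/N$.*

*(b) For the two-block family, $1-A_N^2\le\Pr(\imath>t)+4\kappa e^t/N$.*

*Proof.* Suppose $u$ is obtained by restricting each $h_w$ to a set $S_w$. Then $0\le u\le f$, so

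$$
\|f-u\|^2\le\langle f,f-u\rangle=\mathbb E\,\mu_W(S_W^c).\tag{6}
$$

For (a), keep $h_w$ when $F_w\ge e^{-t/2}$ and discard it otherwise. The retained weight is at most $e^{t/2}\int F_w\,d\lambda=e^{t/2}$. Apply Lemma 9.

For (b), fix $w$ and write $h_w=a(x)b(y)$. Where the marginals are positive, define

$$
r(x)=\frac{a(x)^2}{F_w\mu_w^X(x)},\qquad s(y)=\frac{b(y)^2}{F_w\mu_w^Y(y)}.
$$

Then $e^\imath=r(X)s(Y)$ almost surely. For $k\in\mathbb Z$, let

$$
U_k=\{2^{k-1}<r\le2^k\},\qquad V_k=\{s\le2^{1-k}e^t\}.
$$

The rectangles $U_k\times V_k$ are disjoint, and their union $S_w$ contains $\{rs\le e^t\}$. Moreover,

$$
\sum_k2^{-k}\|a1_{U_k}\|^2\le\int\frac{a^2}r=F_w,\qquad
\sum_k2^k\|b1_{V_k}\|^2\le4e^t\int\frac{b^2}s=4e^tF_w .
$$

By Cauchy–Schwarz, $h_w1_{S_w}$ is a nonnegative combination of members of $\mathcal H$ with total weight $\sum_k\|a1_{U_k}\|\|b1_{V_k}\|\le2e^{t/2}F_w$. Integrating over $w$, we may apply Lemma 9 with $L=2e^{t/2}$. Equation (6) bounds its first term by $\Pr(\imath>t)$. ∎

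### A.2 Proofs of the exact exponents

For a density $\mu$ of $(X,Y)$, define

$$
\Phi_p(\mu)=D_{KL}(\mu\|p)+I_\mu(X;Y)=-\mathbb E_\mu\log p-H_\mu(X\mid Y)-H_\mu(Y\mid X).\tag{7}
$$

The objective in (2) is $\mathbb E\,\Phi_p(\mu_W)$. If $h$ is a two-block component, then $h^2$ is a product density, so $I_{\mu_h}(X;Y)\le D_{KL}(\mu_h\|h^2)$. Consequently,

$$
0\le\Phi_p(\mu_h)\le D_{KL}(\mu_h\|p)+D_{KL}(\mu_h\|h^2)=-2\log\langle f,h\rangle.\tag{8}
$$

The next lemma sets up a change-of-measure converse in the spirit of [12].

**Lemma 11.** *Let $g=\sum_{w=1}^N\lambda_wh_w$ be an $N$-term combination with $A=\langle f,g\rangle\ge e^{-\Delta/2}$. Let $\Pr(W=w)=\lambda_wF_w/A$ and $\bar\mu=\mathbb E\mu_W=fg/A$. Then*

$$
\mathbb E[-2\log F_W]\le\log N+\Delta,\qquad D_{KL}(\bar\mu\|p)\le\Delta .
$$

*Proof.* By (4), $\mathbb E[1/F_W]\le\sqrt N/A$. Also, $\mathbb E_{\bar\mu}[\bar\mu/p]\le\|g\|^2/A^2=A^{-2}$. Apply Jensen's inequality to each. ∎

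We next expand the two entropies in (7) in opposite orders. This device is standard in information complexity [13], and a version of it underlies [6].

**Lemma 12.** *Let $p=\prod_{i=1}^np_i(x_i,y_i)$ be positive and let $h=a(x)b(y)$. Assume either that the spaces are finite, or that the $p_i$ are Gaussian and $a,b$ are finite positive combinations of Gaussian densities. Under $\mu_h$, let $\nu_i$ be the conditional law of $(X_i,Y_i)$ given $V_i=(X_{<i},Y_{>i})$. Then $\nu_i$ has the form $\sqrt{p_i}\,a_i(x_i)b_i(y_i)$, with factors of the same type, and*

$$
\Phi_p(\mu_h)\ge\sum_{i=1}^n\mathbb E\,\Phi_{p_i}(\nu_i).
$$

*Proof.* Fix $x_{<i}$ and $y_{>i}$. Up to normalization, the factors are

$$
a_i(x_i)=\int a(x)\prod_{j>i}\sqrt{p_j(x_j,y_j)}\,dx_{>i},\qquad
b_i(y_i)=\int b(y)\prod_{j<i}\sqrt{p_j(x_j,y_j)}\,dy_{<i}.
$$

These operations preserve finite positive Gaussian combinations, and all entropies involved are finite. The chain rule gives

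$$
H(X\mid Y)=\sum_iH(X_i\mid X_{<i},Y)\le\sum_iH(X_i\mid Y_i,V_i),
$$

$$
H(Y\mid X)=\sum_iH(Y_i\mid Y_{>i},X)\le\sum_iH(Y_i\mid X_i,V_i).
$$

Substitute these into (7), using $\log p=\sum_i\log p_i$. ∎

**Proof of Theorems 2 and 3.** Let the one-copy space have $m$ points, and let $\mathcal H_1$ be its compact component family. Put $c_p(h)=\Phi_p(\mu_h)$ for Theorem 2, and $c_p(h)=-2\log\langle f,h\rangle$ for Theorem 3.

Define $\varphi(p,h)=\langle f,h\rangle c_p(h)$, with value zero when $\langle f,h\rangle=0$. This function is jointly continuous. In the case of Theorem 2, continuity follows from (7) and continuity of $s\log s$ where $\langle f,h\rangle>0$, and from (8) elsewhere. In both cases the claimed exponent is

$$
C=\min\Big\{\int\varphi(p,h)\,\lambda(dh):\ \int h\,\lambda(dh)=f\Big\}.\tag{9}
$$

The entries of each $h$ sum to at least one, so feasible measures have uniformly bounded mass. The minimum exists by weak compactness. Carathéodory's theorem for cones in $\mathbb R^{m+1}$ gives a minimizer with at most $m+1$ atoms.

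*Upper bound.* Let $R>C$, and take the $n$-fold product of this minimizer. Then $\imath$ for Theorem 2, or $-2\log F_W$ for Theorem 3, is a sum of $n$ bounded i.i.d. variables of mean $C$. Apply Lemma 10 with $t=n(C+R)/2$ and use Hoeffding's inequality.

*Lower bound.* Suppose $A_N^\star$ does not decay exponentially. We show that $C\le R$. Along a subsequence there are numbers $\eta=\eta_n\in(0,1/2]$ tending to zero and $N$-term combinations $g$ with $\langle f^{\otimes n},g\rangle\ge e^{-n\eta}$.

To handle zeros of $p$, let $p_\eta=(1-\eta)p+\eta/m$ and $f_\eta=\sqrt{p_\eta}$. Since $g\ge0$,

$$
\langle f_\eta^{\otimes n},g\rangle\ge(1-\eta)^{n/2}e^{-n\eta}\ge e^{-2n\eta}.
$$

Apply Lemma 11 to the target $p_\eta^{\otimes n}$ with $\Delta=4n\eta$. Draw $W$ as in that lemma and an independent uniform index $i$. Define a random $h\in\mathcal H_1$ as follows. For Theorem 2, draw $V_i$ under $\mu_W$ and normalize the product $a_ib_i$ from Lemma 12. For Theorem 3, take the $i$th factor of $h_W$.

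Using (8) and Lemma 12 in the first case, and multiplicativity of $F_W$ in the second, we obtain

$$
\mathbb E\,c_{p_\eta}(h)\le n^{-1}\log N+4\eta.\tag{10}
$$

The density $\nu=\mathbb E[f_\eta h/\langle f_\eta,h\rangle]$ is the average of the $n$ one-copy marginals of $\bar\mu$. KL divergence is convex, and it is superadditive against a product measure. Hence

$$
\|\sqrt\nu-f_\eta\|^2\le D_{KL}(\nu\|p_\eta)\le4\eta .
$$

Set $\lambda_n(dh)=\Pr(dh)/\langle f_\eta,h\rangle$. Then $\int h\,d\lambda_n=\nu/f_\eta$, and $\int\varphi(p_\eta,h)\,d\lambda_n$ is the left side of (10). Since $f_\eta\ge\sqrt{\eta/m}$, we have entrywise

$$
\Big|\frac\nu{f_\eta}-f_\eta\Big|\le2|\sqrt\nu-f_\eta|+\frac{(\sqrt\nu-f_\eta)^2}{f_\eta}\le4\sqrt\eta+4\sqrt{m\eta}.
$$

Thus $\int h\,d\lambda_n\to f$, which also bounds the masses of the $\lambda_n$. A weak subsequential limit is feasible in (9). By (10) and uniform continuity of $\varphi$, its cost is at most $R$. ∎

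### A.3 Proofs for Gaussian targets

**Proof of Proposition 5.** Rescaling reduces to $\beta=1$. Absorb a constant so that $\mu=a(x)k(x-y)b(y)$, where $k$ is the standard normal density. We first derive a conservation law and two differential inequalities familiar from the study of entropic interpolations [14, 15].

Let $P_t$ denote convolution with $\mathcal N(0,t)$. For $t\in[0,1]$, set

$$
\phi_t=\log P_ta,\qquad\psi_t=\log P_{1-t}b,\qquad m_t=e^{\phi_t+\psi_t}.
$$

Each $m_t$ is a probability density, and $m_0,m_1$ are the marginals of $\mu$. Uniformly in $t$, the densities $m_t$ have Gaussian tails, while $\phi_t,\psi_t$ and their derivatives grow at most polynomially. This justifies the differentiations and integrations by parts below. Primes denote spatial derivatives and dots denote time derivatives.

The quantity $c=\int\phi_t'\psi_t'\,m_t$ is constant in $t$, because

$$
c=\int(P_ta')(P_{1-t}b')=-\iint a(x)k''(x-y)b(y)\,dx\,dy=1-M .
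$$

Define

$$
\alpha_t=-\int\psi_t''\,m_t=c+\int(\psi_t')^2m_t,\qquad
\gamma_t=-\int\phi_t''\,m_t=c+\int(\phi_t')^2m_t.\tag{11}
$$

The heat equation gives $\frac d{dt}\int v_tm_t=\int(\mathcal Lv_t)m_t$, where $\mathcal Lv=\dot v+\frac12v''+\psi'v'$. Since $\dot\psi=-\frac12\psi''-\frac12(\psi')^2$,

$$
\mathcal L\psi=\tfrac12(\psi')^2,\qquad\mathcal L\psi'=0,\qquad\mathcal L[(\psi')^2]=(\psi'')^2 .
$$

The last identity and Jensen's inequality, together with their time reversals, give

$$
\dot\alpha\ge\alpha^2,\qquad\dot\gamma\le-\gamma^2.\tag{12}
$$

Since $\mu(y\mid x)=k(x-y)e^{\psi_1(y)-\psi_0(x)}$, the first identity gives

$$
H(Y\mid X)=\tfrac12\log(2\pi)+\tfrac M2-\tfrac12\int_0^1(\alpha_t-c)\,dt=\tfrac12\log(2\pi e)-\tfrac12\int_0^1\alpha_t\,dt .
$$

By symmetry,

$$
H(X\mid Y)+H(Y\mid X)=\log(2\pi e)-\tfrac12\int_0^1(\alpha_t+\gamma_t)\,dt.\tag{13}
$$

Now $\alpha_t+\gamma_t=\int(\phi_t'+\psi_t')^2m_t\ge0$, which settles the case $M\ge1$.

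Suppose $M<1$, so that $c\in(0,1)$ and $\alpha,\gamma\ge c>0$. Put $\sigma=1/\gamma+1/\alpha$ and $\omega=1/\gamma-1/\alpha$. By (11) and Cauchy–Schwarz, $(\alpha-c)(\gamma-c)\ge c^2$, which rearranges to $\sigma\le1/c$. The function $\sigma\mapsto4\sigma/(\sigma^2-\omega^2)$ decreases for $\sigma>|\omega|$, so

$$
\alpha+\gamma=\frac{4\sigma}{\sigma^2-\omega^2}\ge\frac{4c}{1-c^2\omega^2}.
$$

By (12), $\dot\omega\ge2$. The set $\{t:|\omega_t|\le s\}$ therefore has length at most $s$. In other words, for uniform $t$, the variable $|\omega_t|$ stochastically dominates a uniform variable on $[0,1]$. Hence

$$
\tfrac12\int_0^1(\alpha_t+\gamma_t)\,dt\ge\int_0^1\frac{2c\,ds}{1-c^2s^2}=\log\frac{1+c}{1-c}=-\ell(M).
$$

Together with (13), this proves the inequality.

For equality, take a Gaussian with precision matrix $\begin{pmatrix}s&-1\\-1&s\end{pmatrix}$, where $s>1$. It has $M=2/(s+1)$ and entropy sum $\log(2\pi e/s)$. ∎

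**Proof of Theorem 4.** Invertible affine maps within each block preserve the problem. We may therefore assume that $p$ is a product of $d$ standard bivariate normals with correlations $\rho_i$, together with independent standard normal coordinates.

The extra coordinates can be dropped. For the upper bound, multiply every component in a factorization by their square-root density; this leaves $F_w$ and $\imath$ unchanged. For the lower bound, integrate $g$ against that square-root density. This preserves the product form of each term and the inner product with the target, and does not increase the norm.

For a single pair, put $\beta=\rho/(2(1-\rho^2))$. Then

$$
f(x,y)\propto\exp\Big(-\frac{x^2+y^2}{4(1+\rho)}-\frac\beta2(x-y)^2\Big).\tag{14}
$$

*Upper bound.* Completing the square in $w$ gives the factorization

$$
f(x,y)\propto\int a_w(x)a_w(y)\,dw,\qquad a_w(x)=\exp\Big(-\frac{x^2}{4(1+\rho)}-\beta(x-w)^2\Big).\tag{15}
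$$

Under it, $W\mid X,Y\sim\mathcal N\big(\frac{X+Y}2,\frac1{4\beta}\big)$. Therefore

$$
I(W;X\mid Y)=I(W;Y\mid X)=\tfrac12\log\big(1+\beta(1-\rho^2)\big)=\tfrac12\log(1+\rho/2).
$$

By (3), the product of these factorizations over all pairs has $\mathbb E\,\imath=C$.

For one pair, each term of (5) is the information density of a bivariate normal. The first is that of $(W,X+Y)$, and the second is that of $(X,Y)-\mathbb E[(X,Y)\mid W]$. At correlation $r$, such an information density is a constant plus $\frac r2(Z_1^2-Z_2^2)$, with $Z_1,Z_2$ independent standard normals. Its variance is $r^2\le1$. Summing over independent pairs gives $\operatorname{Var}\imath\le4d$.

Take $t=C+\sqrt{8d}/\epsilon$ and $N=\lceil8\kappa e^t/\epsilon^2\rceil\le9\kappa e^t/\epsilon^2$. Chebyshev's inequality and Lemma 10(b) give $D_H^2\le1-A_N^2\le\epsilon^2$.

*Lower bound.* For one pair, let

$$
\xi=\frac{x+y}{\sqrt{2(1+\rho)}},\qquad\zeta=\frac{x-y}{\sqrt{2(1-\rho)}}.
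$$

These are independent standard normals under $p$, and $-\log p=\log(2\pi\sqrt{1-\rho^2})+\frac12(\xi^2+\zeta^2)$.

Suppose $\mu\propto fab$, with $a,b$ finite positive Gaussian combinations. By (14), Proposition 5 applies with $M=\frac\rho{1+\rho}\mathbb E_\mu\zeta^2$. The function $\ell$ is concave, and its tangent at $\rho/(1+\rho)$ gives

$$
\ell(M)\le\log\frac\rho{2+\rho}+\frac{2+2\rho}{2+\rho}\,(\mathbb E_\mu\zeta^2-1).
$$

Substituting into (7),

$$
\Phi_p(\mu)\ge\log\frac{1+\rho/2}{\sqrt{1-\rho^2}}+\mathbb E_\mu\Big[\tfrac12(\xi^2-1)-\vartheta(\zeta^2-1)\Big],\qquad
\vartheta=\frac{2+2\rho}{2+\rho}-\frac12\in\Big[\frac12,\frac56\Big].\tag{16}
$$

Return to $d$ pairs, and let $g$ be an $N$-term combination with $\langle f,g\rangle\ge1-\epsilon^2=e^{-\Delta/2}$. Finite positive Gaussian combinations are dense among nonnegative $L^2$ functions, and the claimed bound is continuous in $\Delta$. We may therefore assume that all factors of $g$ are of this type.

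Put $T=\sum_i[\frac12(\xi_i^2-1)-\vartheta_i(\zeta_i^2-1)]$. Applying Lemma 11, (8), Lemma 12 and (16) in turn gives

$$
\log N+\Delta\ge C+\mathbb E_{\bar\mu}T,\qquad D_{KL}(\bar\mu\|p)\le\Delta .
$$

A standard normal $Z$ satisfies $\log\mathbb Ee^{s(Z^2-1)}\le2s^2$ for $|s|\le1/4$. Since $\frac14+\vartheta_i^2\le1$, we have $\log\mathbb E_pe^{-sT}\le2ds^2$ for $0<s\le1/4$. The Gibbs variational inequality now gives

$$
-\mathbb E_{\bar\mu}T\le\frac{D_{KL}(\bar\mu\|p)+\log\mathbb E_pe^{-sT}}s\le\frac\Delta s+2ds .
$$

Choosing $1/s=4+\sqrt{2d/\Delta}$ bounds the right side by $4\Delta+\sqrt{8d\Delta}$. ∎

**Proof of Proposition 6.** In (15), $a_w^2$ is proportional to the normal density with mean $m_w=2\rho w/(1+\rho)$ and variance $1-\rho$. A Gaussian integral gives $F_w^2=\sqrt{1-\rho^2}\,e^{-m_w^2/2}$. Since $\operatorname{Var}W=(1+\rho)/(2\rho)$,

$$
-2\log F_W=-\tfrac12\log(1-\rho^2)+\frac\rho{1+\rho}Z^2,\qquad Z\sim\mathcal N(0,1).
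$$

This variable has variance at most $1/2$. Sum over pairs and repeat the upper bound above, using Lemma 10(a). The components have diagonal covariance in the canonical coordinates. ∎

### A.4 Proofs of the comparisons with ordinary mixtures

**Proof of Proposition 7.** Take an optimal factorization $f=\sum_wa_wb_w$, with the weights absorbed into the factors. Given $(X,Y)$, draw two conditionally independent copies $W,W'$ of its latent variable. The joint law is $a_w(x)a_{w'}(x)b_w(y)b_{w'}(y)$, so $X$ and $Y$ are independent given $(W,W')$. Also,

$$
I(W,W';X\mid Y)=H(W,W'\mid Y)-2H(W\mid X,Y)\le2I(W;X\mid Y),
$$

and likewise with $X$ and $Y$ exchanged. Applying (3) to $(W,W')$ gives $C_W\le I(X;Y)+2(C_H-I(X;Y))$. ∎

**Proof of Proposition 8.** We use the conditioning and cut-and-paste method of [16]. Identify binary vectors with subsets of $\{1,\dots,K\}$. Let $\pi$ include each element independently with probability $\theta=K^{-1/2}$, and set

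$$
p(x,y)=\pi(x)\pi(y)\,|x\cap y|=\frac1K\sum_{i=1}^K\pi(x\mid i\in x)\,\pi(y\mid i\in y).
$$

This is a mixture of $K$ fully factorized distributions, so $C_W\le\log K$.

Fix a factorization $f=\sum_wa_wb_w$. The measure $q_{x,y}(w)=a_w(x)b_w(y)/\sqrt{\pi(x)\pi(y)}$ has total mass $\sqrt{|x\cap y|}$. On the event $E=\{|X\cap Y|=1\}$, it is the conditional law of $W$. Note that $\Pr(E)=(1-1/K)^{K-1}\ge1/e$.

Conditionally on $E$, we can generate $(X,Y)$ as follows. Choose the common element $J$ uniformly. Give every other coordinate an independent label $S_j\in\{\mathsf x,\mathsf y,0\}$, with probabilities $\tau,\tau,1-2\tau$, where $\tau=2\theta/(1+\theta)\le1/2$. According to the label, let $(X_j,Y_j)$ be $(B_j,0)$, $(0,B_j)$ or $(0,0)$, where the $B_j$ are independent fair bits.

The variable $W$ depends on $(J,S)$ only through $(X,Y)$, and the coordinate pairs are independent given $(J,S)$. Therefore

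$$
I(W;X,Y)\ge\frac1eI(W;X,Y\mid J,S,E)\ge\frac1{eK}\sum_{i\ne j}I(W;X_j,Y_j\mid J=i,S,E).\tag{17}
$$

Fix $i\ne j$ and the labels of the other $K-2$ coordinates. The restrictions $X',Y'$ to those coordinates are then independent and disjoint. For $U,V\subseteq\{i,j\}$, put $Q_{U,V}=\mathbb E\,q_{U\cup X',V\cup Y'}$. This measure has mass $\sqrt{|U\cap V|}$, and for each $w$ it is a function of $U$ times a function of $V$. Writing subsets without braces, we obtain

$$
Q_{i,i}\,Q_{j,j}=Q_{i,j}\,Q_{j,i}=0,\qquad Q_{ij,i}\,Q_{i,ij}=Q_{ij,ij}\,Q_{i,i}.
$$

Let $\Gamma_{ij}=\sum_w\sqrt{Q_{ij,i}(w)Q_{i,ij}(w)}$. By the second identity and Cauchy–Schwarz, $\Gamma_{ij}^2$ is at most the mass that $Q_{ij,ij}$ gives to the support of $Q_{i,i}$. By the first identity, $Q_{i,i}$ and $Q_{j,j}$ have disjoint supports. Thus $\Gamma_{ij}^2+\Gamma_{ji}^2\le\sqrt2$, and so

$$
\tfrac12(\Gamma_{ij}+\Gamma_{ji})\le2^{-1/4}.\tag{18}
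$$

If a fair bit selects a sample from $P$ or $Q$, its mutual information with that sample is at least $\frac14\|\sqrt P-\sqrt Q\|^2$. This follows from the triangle inequality and the bound $D_{KL}(P\|\bar P)\ge\|\sqrt P-\sqrt{\bar P}\|^2$, applied to both laws with $\bar P=(P+Q)/2$. Given the fixed labels, the $(i,j)$ term in (17) is therefore at least

$$
\frac\tau4\Big(\big\|\sqrt{Q_{ij,i}}-\sqrt{Q_{i,i}}\big\|^2+\big\|\sqrt{Q_{i,ij}}-\sqrt{Q_{i,i}}\big\|^2\Big)\ge\frac\tau4(1-\Gamma_{ij}).
$$

Pair the terms $(i,j)$ and $(j,i)$, apply (18), and average over the labels. Since $(K-1)\tau=2(\sqrt K-1)$,

$$
I(W;X,Y)\ge\frac{1-2^{-1/4}}{2e}(\sqrt K-1)\ge\frac{\sqrt K-1}{35}.
$$

The objective in (2) is at least $I(W;X,Y)$, which completes the proof. ∎
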